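\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{paralist}
\usepackage{url}

\def\Rf{\mathsf{R}}
\def\Vf{\mathsf{V}}
\def\Pb{\mathsf{P}}
\def\err{v_{\mathrm{err}}}
\def\G{\mathcal{G}}
\def\SG{\mathcal{SG}}
\def\faults{\mathcal{F}}
\def\post{\mathit{Post}}
\def\supp{\mathit{Supp}}
\def\rew{\mathit{rew}}
\def\Cpl{\mathbb{C}}
\def\Vtx{\mathbb{V}}
\def\ub{\mathsf{u}}
\def\eps{\varepsilon}
\def\unif{\pi_\Rf^{\mathrm{unif}}}
\def\Exp#1#2#3{\mathbb{E}^{#1,#2}_{#3}}
\def\Prb#1#2#3{\mathit{Prob}^{#1,#2}_{#3}}
\newenvironment{proofof}[1]
  {\par\medskip\noindent\textbf{Proof of #1.}\ }
  {\hfill$\diamond$\par\medskip}

\title{A Direct Proof of Determinacy for Fair Stochastic Masking Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Determinacy for Fair Stochastic Masking Games}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Castro, D'Argenio, Putruele and Demasi measure masking fault-tolerance by the
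expected total reward in an infinite stochastic game built from two finite
probabilistic transition systems. Their main theorem concerns games that fail
almost surely when the minimizing player is fair: against a fair minimizer,
such a game is determined in memoryless strategies, and its value is finite
and is the greatest fixpoint of a Bellman functional. We give a short,
self-contained proof. It adds a small constant to the rewards, as Bertsekas
and Yu do for shortest path problems, and this makes the greedy strategy of
the minimizer fair. No determinacy theorem for finite games and no result on
Markov decision processes is used. Failure is assumed only for memoryless
strategies, and the proof gives pure memoryless strategies that are optimal,
at every reachable vertex, against history-dependent opponents as well.
\end{abstract}

\section{Introduction}\label{sec:intro}

A fault-tolerant system masks a fault when its users cannot tell that the
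fault has happened. Few systems can do this forever, so a designer wants to
know how much useful work is done before the first visible failure. Castro,
D'Argenio, Putruele and Demasi~\cite{CDPD22} express this quantity as the
value of a game. A \emph{Refuter} plays transitions of a specification or of
an implementation. A \emph{Verifier} matches them and chooses a coupling of
the two target distributions. She collects rewards until she is unable to
match a move. The Refuter must be fair, since he could otherwise keep the
reward low by repeating a harmless action.

The measure rests on Theorem~6 of~\cite{CDPD22}. It says that, if the game
fails almost surely under fairness, then the game is determined in memoryless
strategies and its value is the greatest fixpoint of a Bellman functional.
There are two obstacles to proving it. The Verifier may have uncountably many
moves. Also, a Refuter who is greedy for the value function may cycle without
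reward, and so be unfair. The original proof passes to a finite subgame and
then invokes the determinacy theorem for finite games with a fair
minimizer~\cite{CDPD22fair}, whose own proof takes a long series of reductions
between classes of strategies. The later extension to arbitrary
strategies~\cite{CDDP23} also depends on~\cite{CDPD22fair}.

In this paper we argue directly on the infinite game. Add $\eps>0$ to the
reward of every round, and take a finite fixpoint $g_\eps$ of the perturbed
functional. A Refuter who is greedy for $g_\eps$ pays at most $g_\eps$. An
endless game would cost him infinitely much, so he ends the game almost
surely, and this makes him fair. On the other side, a Verifier who is greedy
for \emph{any} fixpoint $f$ of the original functional earns at least $f$
against a fair Refuter. Hence
\[
  f \;\le\; \text{lower value} \;\le\; \text{upper value} \;\le\; g_\eps .
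\]
As $\eps$ decreases to $0$, $g_\eps$ tends to a fixpoint of the original
functional. This limit is therefore both the value and the greatest fixpoint.
The perturbation is borrowed from one-player shortest path
problems~\cite{BertsekasYu,Bertsekas18}.

In summary, for finite systems whose game fails almost surely under fair
memoryless play,
\begin{inparaenum}[(1)]
\item we derive the theorem of~\cite{CDPD22} from three elementary lemmas,
\item we obtain, by the same argument, pure memoryless optimal strategies and
  determinacy for arbitrary strategies with a fair Refuter, and
\item we make explicit the conventions that the original statement needs
  (Sec.~\ref{sec:value}).
\end{inparaenum}
The games are recalled in Sec.~\ref{sec:game}, and the proof is compared with
earlier ones in Sec.~\ref{sec:related}. The Appendix contains every proof in
full.

\section{Preliminaries}\label{sec:prelim}

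All distributions are discrete. We write $\mathcal{D}(S)$ for the set of
distributions on $S$, $\supp(\mu)$ for the support of $\mu$, and $\Delta_s$
for the Dirac distribution at $s$. Real-valued functions are ordered
pointwise.

A \emph{probabilistic transition system} (PTS) is a tuple
$A=(S,\Sigma,\to,s_0)$ with $s_0\in S$ and
${\to}\subseteq S\times\Sigma\times\mathcal{D}(S)$, in which each state has an
outgoing transition. It is \emph{finite} if $S$, $\Sigma$ and $\to$ are
finite. A \emph{coupling} of $\mu\in\mathcal{D}(S)$ and
$\mu'\in\mathcal{D}(S')$ is a distribution on $S\times S'$ with marginals
$\mu$ and $\mu'$. For finite $S$ and $S'$, the couplings form a compact
polytope $\Cpl(\mu,\mu')$. Its set of vertices $\Vtx(\Cpl(\mu,\mu'))$ is
finite, and a linear function on the polytope attains its maximum in this set.
The \emph{product coupling} $(t,t')\mapsto\mu(t)\mu'(t')$ has support
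$\supp(\mu)\times\supp(\mu')$.

A \emph{stochastic game graph} is a directed graph in which each vertex either
belongs to one of two players or is \emph{probabilistic}. A probabilistic
vertex carries a distribution whose support is its set of successors.
$\post(v)$ denotes the set of successors of $v$. A \emph{play} is an infinite
path $\omega_0\omega_1\ldots$. A \emph{strategy} for a player maps each finite
path that ends in a vertex $v$ of that player to a distribution on $\post(v)$.
It is \emph{memoryless} if the distribution depends only on $v$, and
\emph{pure} if the distribution is always Dirac. Two strategies $\pi,\pi'$ and
a starting vertex $v$ determine a probability measure $\Prb{\pi}{\pi'}{v}$ on
plays, with expectation $\Exp{\pi}{\pi'}{v}$.

We use two standard facts.
\begin{enumerate}
\item[(F1)] Let $U$ and $W$ be sets of vertices and let $\eta>0$. Suppose
  that, after every history ending in $U$, the next vertex is in $W$ with
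  probability at least $\eta$. Then almost every play that visits $U$
  infinitely often also visits $W$ infinitely often.
\item[(F2)] If a state of a finite Markov chain is reachable from every state,
  then the expected time to reach it is finite.
\end{enumerate}
For (F1), fix a position. The probability that $k$ further visits to $U$ take
place, with none of these $k$ followed by a step into $W$, is at most
$(1-\eta)^k$. For (F2), in a chain with $n$ states, each block of $n$ steps
hits the given state with probability bounded away from $0$.

\section{Stochastic Masking Games}\label{sec:game}

This section recalls the definitions of~\cite{CDPD22}, with the unused
components of the vertices left out. Fix two finite PTSs: a nominal model
$A=(S,\Sigma,\to,s_0)$ and an implementation
$A'=(S',\Sigma\cup\faults,\to',s'_0)$, where the set $\faults$ of
\emph{faults} is disjoint from $\Sigma$.

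\subsection{The game graphs.}

It is convenient to start with the finite graph that omits the couplings.

\begin{definition}\label{def:symbolic}
The \emph{symbolic game graph} $\SG$ has initial vertex $v_0=(s_0,s'_0)$ and
three kinds of vertices.
\begin{itemize}
\item The \emph{Refuter vertices} are the pairs $(s,s')\in S\times S'$ and the
  error vertex $\err$, whose only successor is itself. The successors of
  $(s,s')$ are $(s,\sigma^1,s',\mu)$ for $(s,\sigma,\mu)\in{\to}$, and
  $(s,\sigma^2,s',\mu')$ for $(s',\sigma,\mu')\in{\to'}$.
\item These successors are the \emph{Verifier vertices}. Their own successors
  have the form $(s,s',\mu,\mu')$. From $(s,\sigma^1,s',\mu)$, any $\mu'$ with
  $(s',\sigma,\mu')\in{\to'}$ is allowed. From $(s,\sigma^2,s',\mu')$, any
  $\mu$ with $(s,\sigma,\mu)\in{\to}$ is allowed if $\sigma\in\Sigma$, and
  only $\mu=\Delta_s$ if $\sigma\in\faults$. If nothing is allowed, the only
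  successor is $\err$.
\item The tuples $p=(s,s',\mu,\mu')$ are the \emph{probabilistic vertices}.
  We set $\post(p)=\supp(\mu)\times\supp(\mu')$ and $\Cpl(p)=\Cpl(\mu,\mu')$.
\end{itemize}
We keep only $\err$ and the vertices reachable from $v_0$. They form a finite
set $V=V_\Rf\cup V_\Vf\cup V_\Pb$. The elements of $V_\Rf\cup V_\Vf$ are the
\emph{player vertices}.
\end{definition}

\begin{definition}\label{def:game}
The \emph{stochastic masking game} $\G$ is obtained from $\SG$ by replacing
each $p\in V_\Pb$ with the probabilistic vertices $(p,w)$, for $w\in\Cpl(p)$.
A Verifier vertex with an edge to $p$ has an edge to every $(p,w)$, and the
successor of $(p,w)$ is drawn according to $w$.
\end{definition}

Erasing the couplings from a play of $\G$ gives a path of $\SG$, which we call
its \emph{trace}. We extend every function $f:V\to[0,\infty)$ to the vertices
of $\G$ by
\[
  \textstyle f(p,w)=\sum_{v'\in\post(p)}w(v')\,f(v').
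\]

Fix a \emph{reward} $r(v)\ge0$ for each Verifier vertex $v$, and let $r$ be
$0$ elsewhere. The payoff of a play is $\rew(\omega)=\sum_{i\ge0}r(\omega_i)$.
The Verifier maximizes its expectation and the Refuter minimizes it.
In~\cite{CDPD22}, $r(v)$ is $1$ if the label of $v$ belongs to a given set of
\emph{milestones}, and $0$ otherwise.

\subsection{Fairness.}

\begin{definition}\label{def:fair}
A play is \emph{fair} if, whenever it visits a Refuter vertex infinitely
often, it visits each successor of that vertex infinitely often. A Refuter
strategy is \emph{fair from $v$} if, against every Verifier strategy, almost
every play from $v$ is fair.
\end{definition}

We write $\Pi_\Vf$ for the set of Verifier strategies, and $\Pi^f_\Rf(v)$ for
the set of Refuter strategies that are fair from $v$. Every play that reaches
$\err$ is fair. The memoryless strategy $\unif$, which picks a successor
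uniformly at random, is fair from every vertex: apply (F1) to each of the
finitely many edges that leave $V_\Rf$.

\begin{definition}\label{def:failing}
The game $\G$ is \emph{almost-sure failing under fairness} if $\err$ is
reached from $v_0$ with probability $1$, for every memoryless
$\pi_\Vf\in\Pi_\Vf$ and every memoryless $\pi_\Rf\in\Pi^f_\Rf(v_0)$.
\end{definition}

\begin{example}\label{ex:running}
Let $\Sigma=\{a,b\}$ and $\faults=\{F\}$. The nominal model has one state $s$,
with an $a$-loop. The implementation starts in $t_0$ and has the transitions
\[
  t_0\xrightarrow{a}\tfrac12\Delta_{t_1}+\tfrac12\Delta_{t_2},\qquad
  t_1\xrightarrow{a}\Delta_{t_1},\qquad
  t_1\xrightarrow{F}\Delta_{t_2},\qquad
  t_2\xrightarrow{b}\Delta_{t_2}.
\]
The only milestone is $F^2$. At $(s,t_2)$ no move can be matched. At $(s,t_1)$
an unfair Refuter can play $a$ forever and pay nothing, whereas a fair one
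eventually plays $F$ and pays $1$. So the game is almost-sure failing under
fairness, and a fair Refuter pays $\frac12$ in expectation from $v_0$.
\end{example}

\section{The Value of Almost-Sure Failing Games}\label{sec:value}

\subsection{The theorem.}

The \emph{Bellman functional} $B$ acts on functions $f:V\to[0,\infty)$ by
\[
  Bf(v)=
  \begin{cases}
    \max_{w\in\Vtx(\Cpl(v))}f(v,w) & \text{if } v\in V_\Pb,\\
    r(v)+\max_{v'\in\post(v)}f(v') & \text{if } v\in V_\Vf,\\
    \min_{v'\in\post(v)}f(v')      & \text{if } v\in V_\Rf\setminus\{\err\},\\
    0                              & \text{if } v=\err,
  \end{cases}
\]
where successors are taken in $\SG$. It is monotone and continuous. The
functional of~\cite{CDPD22} is the truncation $Lf=\min\{\ub,Bf\}$ on
$[0,\ub]^V$, for a number $\ub$.

A \emph{vertex strategy} is a pure memoryless Verifier strategy that moves to
$(p,w)$ only if $w\in\Vtx(\Cpl(p))$. There are finitely many vertex
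strategies, and finitely many pure memoryless Refuter strategies.

\begin{theorem}\label{thm:main}
Let $A$ and $A'$ be finite PTSs whose game $\G$ is almost-sure failing under
fairness. Then $B$ has a greatest fixpoint $g:V\to[0,\infty)$, and the
following hold.
\begin{enumerate}
\item[(i)] There are a vertex strategy $\pi^*_\Vf$ and a pure memoryless
  strategy $\pi^*_\Rf$, fair from every vertex, such that
  \[
    \Exp{\pi_\Vf}{\pi^*_\Rf}{v}[\rew]\;\le\;g(v)\;\le\;
    \Exp{\pi^*_\Vf}{\pi_\Rf}{v}[\rew]
  \]
  for every vertex $v$ of $\G$, every $\pi_\Vf\in\Pi_\Vf$ and every
  $\pi_\Rf\in\Pi^f_\Rf(v)$.
\item[(ii)] For every vertex $v$ of $\G$,
  \[
    \inf_{\pi_\Rf\in\Pi^f_\Rf(v)}\,\sup_{\pi_\Vf\in\Pi_\Vf}
      \Exp{\pi_\Vf}{\pi_\Rf}{v}[\rew]
    =\sup_{\pi_\Vf\in\Pi_\Vf}\,\inf_{\pi_\Rf\in\Pi^f_\Rf(v)}
      \Exp{\pi_\Vf}{\pi_\Rf}{v}[\rew]
    =g(v)<\infty .
  \]
  The same holds if both players are restricted to memoryless strategies, or
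  to pure memoryless strategies.
\item[(iii)] If the number $\ub$ is at least the pure memoryless $\inf\sup$ of
  (ii) at every player vertex, then $g$ is the greatest fixpoint of $L$.
\end{enumerate}
\end{theorem}

The memoryless case of (ii), together with (iii), is Theorem~6
of~\cite{CDPD22}. The two formulations are compared in
Sec.~\ref{sec:conventions}.

\subsection{Three lemmas.}

The hypotheses of Theorem~\ref{thm:main} are assumed in all three lemmas. The
first one carries the failure assumption over to all strategies and all
starting vertices. It is the only place where Definition~\ref{def:failing} is
used.

\begin{lemma}\label{lem:fail}
For every vertex $v$ of $\G$, every $\pi_\Vf\in\Pi_\Vf$ and every
$\pi_\Rf\in\Pi^f_\Rf(v)$, almost every play from $v$ reaches $\err$.
\end{lemma}

For $\eps\ge0$, let $r_\eps=r+\eps\chi$, where $\chi$ is the characteristic
function of $V_\Vf$. Let $\rew_\eps$ and $B_\eps$ be the payoff and the
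functional for the reward $r_\eps$. Thus $B_\eps f=Bf+\eps\chi$. The second
lemma says what each player secures by being greedy for a function $f$.

\begin{lemma}\label{lem:greedy}
Let $\eps\ge0$ and $f:V\to[0,\infty)$.
\begin{enumerate}
\item[(a)] If $f\le B_\eps f$, there is a vertex strategy $\pi_\Vf$ such that
  $f(v)\le\Exp{\pi_\Vf}{\pi_\Rf}{v}[\rew_\eps]$ for every vertex $v$ of $\G$
  and every $\pi_\Rf\in\Pi^f_\Rf(v)$.
\item[(b)] If $f\ge B_\eps f$, there is a pure memoryless $\pi_\Rf$ such that
  $f(v)\ge\Exp{\pi_\Vf}{\pi_\Rf}{v}[\rew_\eps]$ for every vertex $v$ of $\G$
  and every $\pi_\Vf\in\Pi_\Vf$. If $\eps>0$, this strategy is fair from every
  vertex.
\end{enumerate}
\end{lemma}

The third lemma supplies the functions to which part (b) is applied.

\begin{lemma}\label{lem:fix}
For each $\eps\ge0$, the iterates $B_\eps^n0$ increase to a finite fixpoint
$g_\eps$ of $B_\eps$. If $\eps\le\eps'$, then $g_\eps\le g_{\eps'}$.
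\end{lemma}

The function $g$ of the theorem is $\lim_{\eps\downarrow0}g_\eps$. It can
differ from $g_0$.

\begin{example}\label{ex:fix}
In Example~\ref{ex:running}, write $x_i=f((s,t_i))$. The equation $f=B_\eps f$
reduces to
\[
  x_2=\eps,\qquad x_1=\eps+\min\{x_1,\,1+x_2\},\qquad
  x_0=\eps+\tfrac12(x_1+x_2).
\]
For $\eps=0$, every $x_1\in[0,1]$ gives a solution, and in each of them the
unfair $a$-loop is a greedy move. For $\eps>0$, the only solution has
$x_1=1+2\eps$, and the only greedy move at $(s,t_1)$ is $F$.
\end{example}

\subsection{Conventions in the original statement.}\label{sec:conventions}

Four points are left implicit in the statement of~\cite[Theorem~6]{CDPD22}.
The result is false without them.

\emph{The systems are finite.} The proof in~\cite{CDPD22} uses this,
and~\cite{CDDP23} states it. In Example~\ref{ex:running}, let $t_0$ lead
instead, with probability $2^{-n}$ for each $n\ge1$, to a chain of $2^n$
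copies of $t_1$ that ends in $t_2$. The game still fails under fairness, but
its value is infinite.

\emph{The vertices are reachable.} The hypothesis concerns only plays from
$v_0$. An unreachable implementation state with an $a$-loop and an $F$-loop
would give a vertex of infinite value. Discarding unreachable vertices does
not affect the equations at the remaining ones.

\emph{The number $\ub$ bounds the value at every vertex.} This is how the
theorem is stated in the appendix of~\cite{CDPD22}; its main text mentions
only $v_0$. In Example~\ref{ex:running} the value at $v_0$ is $\frac12$, but
with $\ub=\frac12$ every fixpoint of $L$ has $x_0\le\frac14$.

\emph{The Refuter is fair from the starting vertex.} At $v_0$ this is the
notion of fairness defined in~\cite{CDPD22}. By Theorem~\ref{thm:main}(i), one
may equally ask for fairness from every vertex, as in~\cite{CDPD22fair}. The
wording of the original theorem has a fair Refuter, but its formulas do not
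mark the restriction. Without it, the value need not be the greatest fixpoint
(Examples~\ref{ex:running} and~\ref{ex:fix}). The determinacy equation alone
does remain true under that reading. We record this for completeness; it is
not used for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:unfair}
Under the hypotheses of Theorem~\ref{thm:main}, let both players range over
all memoryless strategies, fair or not. Then, at every vertex $v$ of $\G$, the
$\inf\sup$ and the $\sup\inf$ of the expected payoff both equal
$g_0(v)<\infty$.
\end{proposition}

\section{Related Work}\label{sec:related}

The determinacy result is due to Castro et al., for memoryless strategies
in~\cite{CDPD22} and for arbitrary strategies in~\cite{CDDP23}, where failure
is also assumed for arbitrary strategies. The proof in~\cite{CDPD22} reduces
randomized strategies to pure ones, restricts the game to the vertices of the
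polytopes, applies~\cite{CDPD22fair} to the resulting finite game, and
transfers the greatest fixpoint to the symbolic graph. In~\cite{CDDP23}, the
passage to the finite game goes through semi-Markov strategies. This kind of
reduction is developed for general polytopal games in~\cite{CD25}. The theorem
of~\cite{CDPD22fair} in turn needs a reduction to semi-Markov strategies,
results on transient Markov decision processes, the construction of an optimal
fair reply to each memoryless strategy, and a further reduction to memoryless
strategies. The present proof has none of these steps. It never converts a
given strategy into one of another class, because the bounds of
Lemma~\ref{lem:greedy} already hold against history-dependent opponents.

The individual tools are known. Bertsekas and Yu~\cite{BertsekasYu} and
Bertsekas~\cite{Bertsekas18} add a small constant to the costs of a one-player
problem in order to relate the optimum over terminating policies to Bellman's
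equation; for bounded nonnegative costs, and given a uniformly proper policy,
it is the largest bounded solution~\cite{Bertsekas18}. Our argument is a
two-player version of theirs. In stochastic games, Chen et al.~\cite{Chen13}
replace zero rewards by a small positive number when computing a greatest
fixpoint. Patek and Bertsekas~\cite{PatekB99} prove determinacy for shortest
path games in which nontermination is infinitely costly, which is the
situation that the perturbation creates. Lemma~\ref{lem:greedy} is the usual
verification argument of dynamic programming. Lemma~\ref{lem:fail} is an end
component argument~\cite[Ch.~10]{BaierK08}. Its counterpart for finite games,
and the use of the uniform strategy to bound the value, appear
in~\cite{CDPD22fair}. What this paper adds is the observation that these tools
suffice, and that they apply to the infinite game as it stands.

\section{Conclusions and Future Work}\label{sec:conclusions}

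For masking games over finite systems that are almost-sure failing under
fairness, one pair of inequalities yields determinacy, optimal strategies and
the fixpoint characterization. After Lemma~\ref{lem:fail}, only three
properties of fairness are used: fair strategies end the game almost surely,
strategies that end it almost surely are fair, and the uniform strategy is
fair. Any class of Refuter strategies with these properties therefore gives
the same value. Our argument relies on the rewards being nonnegative, and a
natural next step is to look for an equally direct treatment of rewards of
both signs.

\appendix

\section{Proofs of Properties}

\begin{proofof}{Lemma~\ref{lem:fail}}
Suppose not. Since $V$ is finite, there is a nonempty set
$C\subseteq V\setminus\{\err\}$ such that, with positive probability, the play
is fair and $C$ is exactly the set of vertices that its trace visits
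infinitely often. This set has three properties.
\begin{itemize}
\item Each Refuter vertex of $C$ has all its successors in $C$, by fairness.
\item Each Verifier vertex of $C$ has a successor in $C$, because it has
  finitely many successors in $\SG$.
\item Each probabilistic $p\in C$ has a coupling $w_p\in\Cpl(p)$ with support
  in $C$. Otherwise, by compactness, there is $\eta>0$ such that every
  coupling in $\Cpl(p)$ gives mass at least $\eta$ to $V_\Rf\setminus C$. By
  (F1), almost every trace that visits $p$ infinitely often then visits some
  vertex outside $C$ infinitely often, contrary to the choice of $C$.
\end{itemize}
In particular, $C$ contains a player vertex.

Define a memoryless Verifier strategy as follows. At a vertex of $C$, she
moves to $(p,w_p)$ for a successor $p\in C$. Elsewhere, she picks a successor
in $\SG$ uniformly at random and, unless it is $\err$, uses the product
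coupling. Let the Refuter play $\unif$. With positive probability, the trace
from $v_0$ follows a shortest path to the set of player vertices of $C$. From
then on it stays in $C$, and so never reaches $\err$. Both strategies are
memoryless and $\unif$ is fair, which contradicts
Definition~\ref{def:failing}.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:greedy}}
(a) At a Verifier vertex $x$ that is not forced to $\err$, let $\pi_\Vf$
choose a successor $p$ that maximizes $f(p)$, and then a coupling
$w\in\Vtx(\Cpl(p))$ that maximizes $f(p,w)$. The hypothesis at $x$ and at $p$
gives
\[
  f(x)\le r_\eps(x)+f(p)\le r_\eps(x)+f(p,w).
\]
If $x$ is a Refuter vertex, or is forced to $\err$, then
$f(x)\le r_\eps(x)+f(x')$ for every successor $x'$. At a vertex $(p,w)$, the
value of $f$ is by definition the expected value of $f$ at the next vertex.
So, for any $\pi_\Rf$ and with $\mathbb{E}=\Exp{\pi_\Vf}{\pi_\Rf}{v}$, we have
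$\mathbb{E}[f(\omega_i)]\le\mathbb{E}[r_\eps(\omega_i)]
+\mathbb{E}[f(\omega_{i+1})]$ for all $i$. Summing over $i<n$ yields
\begin{equation}\label{eq:telescope}
  f(v)\;\le\;\mathbb{E}\Big[\sum_{i<n}r_\eps(\omega_i)\Big]
  +\mathbb{E}[f(\omega_n)].
\end{equation}
Now $f$ is bounded, and $f(\err)\le B_\eps f(\err)=0$. If $\pi_\Rf$ is fair
from $v$, the last term of~\eqref{eq:telescope} therefore tends to $0$, by
Lemma~\ref{lem:fail}. This proves (a).

(b) At a Refuter vertex $x$, let $\pi_\Rf$ choose a successor $x'$ that
minimizes $f(x')$, so that $f(x)\ge f(x')$. At a Verifier vertex $x$, every
available move $(p,w)$ satisfies
\[
  f(x)\ge r_\eps(x)+f(p)\ge r_\eps(x)+f(p,w),
\]
because the linear function $w\mapsto f(p,w)$ attains its maximum over
$\Cpl(p)$ at a vertex. A forced move to $\err$ satisfies
$f(x)\ge r_\eps(x)+f(\err)$. Hence, for any $\pi_\Vf$,
\eqref{eq:telescope} holds with the inequality reversed. Drop the nonnegative
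last term and let $n\to\infty$. Monotone convergence gives
$f(v)\ge\mathbb{E}[\rew_\eps]$.

Suppose that $\eps>0$. A play that avoids $\err$ visits $V_\Vf$ every third
step, so its payoff $\rew_\eps$ is infinite. As
$\mathbb{E}[\rew_\eps]\le f(v)<\infty$, almost every play reaches $\err$ and
is therefore fair.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:fix}}
A vertex strategy $\pi_\Vf$ and the strategy $\unif$ induce a finite Markov
chain, whose states are the player vertices and the vertices $(p,w)$ chosen by
$\pi_\Vf$. By Lemma~\ref{lem:fail} and (F2), this chain reaches $\err$ in
finite expected time. So $\Exp{\pi_\Vf}{\unif}{v}[\rew_\eps]$ is finite for
every player vertex $v$. Let $K$ be the largest of these finitely many
numbers, over all $\pi_\Vf$ and $v$.

By Lemma~\ref{lem:greedy}(a), every $f:V\to[0,\infty)$ with $f\le B_\eps f$ is
at most $K$ at the player vertices. It is then at most $K$ on $V_\Pb$ too,
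where $B_\eps f$ is an average of values at Refuter vertices. By monotonicity,
each iterate $f=B_\eps^n0$ satisfies $f\le B_\eps f$. The iterates thus
increase and are bounded by $K$, and their limit is a fixpoint by continuity.
Finally, if $\eps\le\eps'$, then $B_\eps^n0\le B_{\eps'}^n0$ by induction on
$n$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main}}
By Lemma~\ref{lem:fix}, the functions $g_{1/k}$ decrease to a finite limit
$g\ge0$ as $k\to\infty$. Taking the limit in $g_{1/k}=Bg_{1/k}+\chi/k$ gives
$g=Bg$.

(i) Lemma~\ref{lem:greedy}(a), with $\eps=0$ and $f=g$, gives $\pi^*_\Vf$ and
the right-hand inequality. For each $k$, Lemma~\ref{lem:greedy}(b), with
$\eps=1/k$ and $f=g_{1/k}$, gives a pure memoryless Refuter strategy that is
fair from every vertex. There are finitely many such strategies, so one of
them, $\pi^*_\Rf$, occurs for infinitely many $k$. For these $k$, and for all
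$v$ and $\pi_\Vf$,
\[
  \Exp{\pi_\Vf}{\pi^*_\Rf}{v}[\rew]\le
  \Exp{\pi_\Vf}{\pi^*_\Rf}{v}[\rew_{1/k}]\le g_{1/k}(v).
\]
Letting $k\to\infty$ gives the left-hand inequality.

(ii) Each of the classes of strategies named in the statement contains
$\pi^*_\Vf$ or $\pi^*_\Rf$, as appropriate. So (i) gives
$\inf\sup\le g(v)\le\sup\inf$. The inequality $\sup\inf\le\inf\sup$ always
holds.

We next show that $f\le Bf$ implies $f\le g$, for any $f:V\to[0,\infty)$. Let
$\pi_\Vf$ be the strategy that Lemma~\ref{lem:greedy}(a) gives for $f$. At
each player vertex $v$,
\[
  f(v)\le\Exp{\pi_\Vf}{\pi^*_\Rf}{v}[\rew]\le g(v).
\]
For $p\in V_\Pb$, whose successors are player vertices, it follows that
$f(p)\le Bf(p)\le Bg(p)=g(p)$. In particular, $g$ is the greatest fixpoint of
$B$.

(iii) By (ii), $g\le\ub$ at the player vertices. The same then holds on
$V_\Pb$, where $g=Bg$ is an average of such values. Hence
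$Lg=\min\{\ub,g\}=g$. Any fixpoint $f$ of $L$ satisfies $f\le Bf$, and
therefore $f\le g$.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:unfair}}
Lemma~\ref{lem:greedy}(b), with $\eps=0$ and $f=g_0$, gives
$\inf\sup\le g_0(v)$. For the other bound we use the standard device of
discounting. Fix $0<\lambda<1$. The iterates $(\lambda B)^n0$ increase and are
bounded by $g_0$, so they converge to a function $h$ with
$h=\lambda Bh\le Bh$. Let $\pi_\Vf$ be the vertex strategy constructed for $h$
in the proof of Lemma~\ref{lem:greedy}(a). The one-step inequalities of that
proof hold, and at a Refuter vertex they improve to $h(x)\le\lambda h(x')$.
Let $k_n\ge\lfloor n/3\rfloor$ be the number of indices $i<n$ with
$\omega_i\in V_\Rf$. By induction on $n$, for every Refuter strategy
$\pi_\Rf$,
\[
  h(v)\le\Exp{\pi_\Vf}{\pi_\Rf}{v}
  \Big[\sum_{i<n}r(\omega_i)+\lambda^{k_n}h(\omega_n)\Big].
\]
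The last term tends to $0$ uniformly. Hence
$\sup\inf\ge h(v)\ge((\lambda B)^m0)(v)$ for every $m$. Letting $\lambda\to1$
and then $m\to\infty$ gives $\sup\inf\ge g_0(v)$.
\end{proofof}

\end{document}
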